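# Minimax Rates for Sharp Confounding Robust Off-Policy Evaluation in Factored MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that learns from a confounded demonstrator must usually settle for bounds on the value of a policy. The causal Bellman equation of Zhang and Bareinboim gives bounds that are easy to learn. This paper determines how far they can be tightened, and at what cost, when the reward and the next state are independent under intervention. First, we show that the causal Bellman interval can be nearly vacuous while the value is point identified. Second, we prove matching upper and lower bounds on the data needed to learn the sharp interval. With $K\ge4$ states, $K$ reward values, two actions and effective horizon $H\ge 2$, an error $\varepsilon$ below a small constant fraction of $H$ takes $\Theta(K^2\log K\cdot H^6/\varepsilon^4)$ transitions per state in the worst case. With $d\ge2$ independent $K$-valued outcome components, it takes $\log K\cdot\big(\Theta(dKH^3/\varepsilon^2)\big)^d$, with universal constants. For unrestricted rewards in $[0,1]$, no sample size guarantees a valid interval shorter than $H-2$, even with four states and a point identified value.

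## 1 Introduction

Off-policy evaluation estimates the return of a *target policy* from data logged by a *behavior policy*. If the behavior policy responds to unrecorded variables, the return is generally not identifiable, and one reports an interval. The interval is *sharp* if both endpoints are attained by models that satisfy the assumptions and reproduce the observational distribution.

Zhang and Bareinboim [21] derive such an interval for infinite-horizon Markov decision processes (MDPs) by applying Manski's bounds [16] at each step. They estimate it with eligibility traces and describe it as sharp. They also write each interventional step as a reward distribution times a transition distribution [21, Eq. (1)], as is customary. Their bounds do not use this product form, and their structural equations allow it to fail. If it is dropped, their interval is indeed sharp. If it is kept, their worst-case model may be inadmissible, because it makes the worst reward and the worst next state occur together.

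Related work falls into three groups.

1. The causal Bellman equation has been extended to control [15]. Alvarez and Ferrando [1] obtain sharp bounds for treatment regimes, taking the observational distribution as known.
2. Sensitivity models limit the strength of confounding [4, 9, 17], and sharp bounds of this type can admit root-$n$ estimation [3]. The lower bounds of Kausik et al. [11] use models that are indistinguishable even with infinite data. Ours concern finite samples and apply at point identified instances.
3. Closest to our identification step, Evans [5] shows that independence under intervention imposes inequalities on the observed distribution; see also [10]. Kubjas and Rosen [13] characterize completions of a partial table to a product distribution and leave sampling noise open. Parallel outcomes [22] rest on a different assumption, namely independence given the confounder.

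Rates slower than root-$n$ are familiar from singular parametric models [19]. To our knowledge, no minimax rate was known for the bounds studied here.

Our contributions are as follows. (1) We characterize the sharp bounds under the product form and its extension to factored states, and give an exact criterion for identifying the one-step dynamics. (2) Our main result is a lower bound on the error of every estimator of these bounds, together with an estimator that attains it. For components with a common alphabet size, the two match up to a universal constant in the sample size, horizon, alphabet size and number of components. (3) We show that unrestricted real rewards rule out any uniform rate, and that three components make the sharp bounds NP-hard to compute. All proofs are in Appendix A.

### 1.1 Preliminaries

We write $[k]=\{1,\dots,k\}$, and $\delta_z$ for the point mass at $z$. Logarithms are natural, and inequalities between functions hold pointwise. The *affinity* of two distributions is $\rho(q,q')=\sum_z\sqrt{q(z)q'(z)}$. It is concave in each argument and multiplies over independent components. The function $\sqrt{1-\rho}$ is a metric, and total variation distance is at most $\sqrt{2(1-\rho)}$.

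The states $\mathcal S$, actions $\mathcal X$ and rewards $\mathcal Y\subset[0,1]$ are known finite sets with at least two elements. The discount factor is $\gamma\in[1/2,1)$, and $H=1/(1-\gamma)$. The *outcome* of step $t$ is $Z_t=(Y_t,S_{t+1})$, which takes $N=|\mathcal Y||\mathcal S|$ values.

A confounded MDP is a structural causal model [18] with i.i.d. unobserved noise $U_t$ and mechanisms $X_t\leftarrow f_X(S_t,U_t)$ and $Z_t\leftarrow f_Z(S_t,X_t,U_t)$. Its interventional and observational distributions are
$$q_{s,x}(z)=P\big(f_Z(s,x,U_t)=z\big),\qquad p_{s,x}(z)=P(X_t=x,Z_t=z\mid S_t=s).$$
Thus $p_{s,x}$ has total mass $P(x\mid s)$. For a target policy $\pi(x\mid s)$, the value $V_\pi(s)\in[0,H]$ is the expected discounted return under $q$.

## 2 Challenges of Factored Outcomes

Write $Z=(Z^1,\dots,Z^d)\in\mathcal Z_1\times\dots\times\mathcal Z_d$ with $d\ge2$. Here $Z^1$ is the reward and $Z^2,\dots,Z^d$ are the coordinates of the next state.

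**Definition 1 (Factored MDP).** A confounded MDP is *$d$-factored* if every $q=q_{s,x}$ is the product of its marginals:
$$q(z)=q_1(z^1)\cdots q_d(z^d).\tag{1}$$

For $d=2$, the state space has no structure and Eq. (1) is the factorization in [21, Eq. (1)]. Larger $d$ gives the usual independence assumption of factored MDPs [12], with no restriction on parent sets. The behavior policy may depend on all of the noise.

In our notation, the causal Bellman lower bound [21, Thm. 1] solves
$$V^-_\pi(s)=\sum_{x,y,s'}p_{s,x}(y,s')\Big(\pi(x\mid s)\big(y+\gamma V^-_\pi(s')\big)+\big(1-\pi(x\mid s)\big)\,\gamma\min V^-_\pi\Big).\tag{2}$$
The upper bound $V^+_\pi$ solves the same equation with $1+\gamma\max V_\pi^+$ in place of $\gamma\min V_\pi^-$. Both remain valid in factored MDPs, but they can be very loose.

**Example 1 (Two Winds).** There are four states: $0$, $1$, `goal` and `pit`. The last two are absorbing, with rewards $1$ and $0$, and the behavior policy takes action $1$ there. In states $0$ and $1$, two independent winds $U^1,U^2\sim\text{Bernoulli}(2/3)$ are drawn. Action $1$ gives reward $U^1$ and next state $U^2$. Action $0$ gives reward $0$ and stays put. The behavior policy takes action $1$ exactly when $U^1=U^2$, and the target policy always takes it.

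The value at state $0$ is $2H/3$. Ignoring confounding gives $4H/5$. The causal Bellman interval is
$$\Big[\frac{4}{9-5\gamma},\;H-\frac1{9-5\gamma}\Big]\supseteq\Big[1,\;H-\frac14\Big],$$
which is nearly all of $[0,H]$ when $H$ is large.

### 2.1 Sharp Identification in Factored MDPs

For a nonnegative function $p$ on outcomes, define the compact set
$$\mathcal F(p)=\{q:\ q\text{ is a product distribution and }q\ge p\}.\tag{3}$$

**Theorem 1 (Factored Causal Bellman Equation).** *Let $(p_{s,x})$ be generated by a $d$-factored MDP. A family $(q_{s,x})$ belongs to some $d$-factored MDP generating $(p_{s,x})$ if and only if $q_{s,x}\in\mathcal F(p_{s,x})$ for all $s,x$. The sharp lower bound on $V_\pi$ is the unique solution of*
$$\underline{V_\pi}(s)=\sum_x\pi(x\mid s)\min_{q\in\mathcal F(p_{s,x})}\mathbb E_q\big[Y+\gamma\underline{V_\pi}(S')\big].\tag{4}$$
*The sharp upper bound $\overline{V_\pi}$ solves the same equation with a maximum.*

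Necessity is the compatibility condition of Evans [5, Thm. 4.2], and Eq. (4) then follows by robust dynamic programming [7]. The next result says when nothing is left to optimize.

**Theorem 2 (Point Identification).** *Let $q\in\mathcal F(p)$ and $T=\{z:p(z)=q(z)>0\}$. Then $\mathcal F(p)=\{q\}$ if and only if some distribution supported on $T$ has the same $d$ marginals as $q$.*

The set $T$ consists of the potential outcomes of an action on which the behavior policy is certain to choose that action. For diagonal two-way tables, the criterion reduces to the square-root condition for unique completion in [13, Thm. 3.1].

**Example 2 (Two Winds Continued).** For action $1$ at states $0$ and $1$, we have $T=\{(0,0),(1,1)\}$. Giving these outcomes masses $1/3$ and $2/3$ reproduces both marginals. The sharp interval is therefore the single point $2H/3$. The gain survives small perturbations. If the demonstrator acts at random with probability $\beta$ in these two states, Lemmas 1 and 2 in the appendix show that the sharp bounds stay within $\sqrt{2\beta H^3}$ of $2H/3$.

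## 3 Learning the Sharp Bounds

We now give the learner $n$ independent observed transitions $(x,y,s')$ from each state. Our lower bounds also apply to trajectories that leave each state at most $n$ times, since these can be simulated from such a sample.

The causal Bellman bounds are cheap in this model. At its fixed point, Eq. (2) averages a quantity in $[0,H]$ over one transition, and its empirical version is a $\gamma$-contraction. By Hoeffding's inequality, the empirical fixed points estimate $V_\pi^\pm$ within $H^2\sqrt{\log(4|\mathcal S|/\delta)/(2n)}$ with probability at least $1-\delta$.

### 3.1 Shrunken Value Iteration

Substituting empirical frequencies into Eq. (3) can exclude the true model or leave the set empty. Alg. 1 therefore lowers every frequency first.

**Algorithm 1** Shrunken Value Iteration

**Require:** empirical frequencies $\hat p_{s,x}(z)$, a policy $\pi$, and $\delta\in(0,1)$.

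1. Set $\ell=\log(2N|\mathcal S||\mathcal X|/\delta)$.
2. Set $\check p_{s,x}(z)=\max\big\{0,\sqrt{\hat p_{s,x}(z)}-\sqrt{\ell/n}\big\}^2$.
3. If some $\mathcal F(\check p_{s,x})$ is empty, return $[0,H]$.
4. Otherwise return the solutions $[\widehat L_\pi,\widehat R_\pi]$ of Eq. (4) and its upper version, with $\check p$ in place of $p$.

**Theorem 3.** *In every $d$-factored MDP, with probability at least $1-\delta$, for all policies $\pi$,*
$$\underline{V_\pi}-\Delta\le\widehat L_\pi\le\underline{V_\pi},\qquad\overline{V_\pi}\le\widehat R_\pi\le\overline{V_\pi}+\Delta,\qquad\text{where }\ \Delta=2\sqrt{dH^3}\Big(\frac{4N\ell}{n}\Big)^{\frac1{2d}}.$$

No overlap or interior-point condition is needed. The proof shows that a product distribution which nearly dominates $p$ is close to one that dominates it.

### 3.2 Minimax Lower Bounds

Our main result shows that this slow rate is unavoidable. Call a data-dependent interval *valid* if it contains $V_\pi(s_0)$ with probability at least $0.9$ in every $d$-factored MDP on the given domains. Define
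$$r_n=\min\Big\{H,\ \sqrt{dKH^3}\Big(\frac{\log K}{n}\Big)^{\frac1{2d}}\Big\}.\tag{5}$$

**Theorem 4 (Minimax Lower Bound).** *There is a universal $c>0$ with the following property. For all $d\ge2$, $K\ge4$, $H\ge2$ and $n\ge1$, there are domains with $|\mathcal Z_i|=K$ and $|\mathcal X|=2$, a deterministic policy $\pi$ and a state $s_0$ such that:*

1. *Every estimator of $\underline{V_\pi}(s_0)$ errs by at least $cr_n$, with probability at least $0.49$, in some $d$-factored MDP.*
2. *Every valid interval has length at least $2cr_n$, with probability at least $3/4$, in some $d$-factored MDP where $\underline{V_\pi}(s_0)=\overline{V_\pi}(s_0)$.*

*Both statements hold even if the behavior policy is known to take the target action with probability at least $\gamma$ in every state.*

To compare the two theorems, take $|\mathcal Z_i|=K\ge4$, $|\mathcal X|\le K^d$ and $\delta=0.1$. Then $\ell\le4d\log K$ and $(16d)^{1/(2d)}<2.5$, so Alg. 1 has error at most $5r_n$. Hence $r_n$ is the minimax rate, in the worst case over reward sets of size $K$. For $\varepsilon<cH$, the number of transitions per state that is necessary and sufficient is
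$$n=\log K\cdot\Big(\Theta\Big(\frac{dKH^3}{\varepsilon^2}\Big)\Big)^d.\tag{6}$$
The familiar factor $H^3/\varepsilon^2$ of unconfounded MDPs [2] is thus raised to the power $d$.

The exponent has two sources. An outcome of probability $1/n$ may never be seen, yet dominating it can tie up mass $n^{-1/d}$ in every marginal. Freeing mass $\eta$ then lets two marginals move in opposite directions by order $\sqrt\eta$, because their first-order effects on the product cancel.

The rewards in [21] range over a real interval. In that setting, no uniform rate exists.

**Theorem 5.** *Let $d=2$, $|\mathcal S|=4$ and $|\mathcal X|=2$. For every $n$ there are a finite reward set in $[0,1]$, a policy $\pi$ and a state $s_0$ with the following property. Every valid interval has length at least $H-2$, with probability at least $3/4$, in some $2$-factored MDP where $\underline{V_\pi}(s_0)=\overline{V_\pi}(s_0)$.*

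On these instances the observational distribution determines the value exactly. Yet with probability at least $3/4$, a valid method shortens the causal Bellman interval by at most $2$.

Theorems 4 and 5 also hold under the stronger assumption that the components have mutually independent confounders, as in the unrelated confounding model of [5]. Every model in their proofs has this form.

## 4 Computing the Sharp Bounds

For $d=2$, the objective in Eq. (4) is linear in the marginals $(q_1,q_2)$. Each constraint $q_1(y)q_2(s')\ge p(y,s')$ is a rotated second-order cone constraint, so every backup is a convex program. One more component makes the problem intractable.

**Theorem 6.** *For $d=3$, $\gamma=1/2$, two actions and a deterministic policy, computing $\underline{V_\pi}(s_0)$ from an explicitly tabulated rational observational distribution is NP-hard.*

## 5 Conclusion

Independence of rewards and transitions under intervention can shrink a nearly vacuous causal Bellman interval to a point. We determined the worst-case cost of learning this improvement. For fixed finite domains, the error decays as $n^{-1/4}$ with two independent components and as $n^{-1/(2d)}$ with $d$, against $n^{-1/2}$ for the causal Bellman bounds. For unrestricted real rewards, it need not decay at all. These are worst-case statements, and particular instances may admit faster rates.

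## References

[1] A. Alvarez and S. E. Ferrando. Sharp causal bounds for dynamic treatment regimes. arXiv:2609.06397, 2026.

[2] M. G. Azar, R. Munos, and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.

[3] A. Bennett, N. Kallus, M. Oprescu, W. Sun, and K. Wang. Efficient and sharp off-policy evaluation in robust Markov decision processes. arXiv:2404.00099, 2024.

[4] D. Bruns-Smith. Model-free and model-based policy evaluation when causality is uncertain. *ICML*, 2021.

[5] R. J. Evans. Graphical methods for inequality constraints in marginalized DAGs. arXiv:1209.2978, 2012.

[6] M. R. Garey, D. S. Johnson, and L. Stockmeyer. Some simplified NP-complete graph problems. *Theoretical Computer Science*, 1976.

[7] G. Iyengar. Robust dynamic programming. *Mathematics of Operations Research*, 2005.

[8] J. Jiao, Y. Han, and T. Weissman. Minimax estimation of the $L_1$ distance. *IEEE Transactions on Information Theory*, 2018.

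[9] N. Kallus and A. Zhou. Confounding-robust policy evaluation in infinite-horizon reinforcement learning. *NeurIPS*, 2020.

[10] C. Kang and J. Tian. Inequality constraints in causal models with hidden variables. *UAI*, 2006.

[11] C. Kausik, Y. Lu, K. Tan, M. Makar, Y. Wang, and A. Tewari. Offline policy evaluation and optimization under confounding. *AISTATS*, 2024.

[12] M. Kearns and D. Koller. Efficient reinforcement learning in factored MDPs. *IJCAI*, 1999.

[13] K. Kubjas and Z. Rosen. Matrix completion for the independence model. arXiv:1407.3254, 2016.

[14] O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 1999.

[15] M. Li, J. Zhang, and E. Bareinboim. Confounding robust deep reinforcement learning: A causal approach. arXiv:2510.21110, 2025.

[16] C. Manski. Nonparametric bounds on treatment effects. *American Economic Review*, 1990.

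[17] H. Namkoong, R. Keramati, S. Yadlowsky, and E. Brunskill. Off-policy policy evaluation for sequential decisions under unobserved confounding. *NeurIPS*, 2020.

[18] J. Pearl. *Causality*. Cambridge University Press, 2000.

[19] A. Rotnitzky, D. R. Cox, M. Bottai, and J. Robins. Likelihood-based inference with singular information matrix. *Bernoulli*, 2000.

[20] K. Tian, W. Kong, and G. Valiant. Learning populations of parameters. *NeurIPS*, 2017.

[21] J. Zhang and E. Bareinboim. Eligibility traces for confounding robust off-policy evaluation. Technical Report R-105, Columbia University, 2024. A conference version appeared at *UAI* 2025; our numbering follows the report.

[22] Y. Zhou, D. Tang, D. Kong, and L. Wang. The promises of parallel outcomes. arXiv:2012.05849, 2022.

## A Proofs

### A.1 Identification

**Proof of Theorem 1.** At state $s$, the event $\{X=x,Z=z\}$ implies $f_Z(s,x,U)=z$. Hence $p_{s,x}\le q_{s,x}$.

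Conversely, suppose $q_{s,x}\in\mathcal F(p_{s,x})$ for all $s,x$. For each state $s$, let the noise specify a behavior action and one outcome per action, as follows. Draw $(x,z)$ with probability $p_{s,x}(z)$, and let $z$ be the outcome of the behavior action $x$. Draw the outcome of every other action $x'$ from $(q_{s,x'}-p_{s,x'})/(1-P(x'\mid s))$. The denominator is positive whenever this draw is needed. This model generates $p$ and has interventional distributions $q$.

The operator $\mathcal B$ on the right of Eq. (4) is a monotone $\gamma$-contraction in the sup norm, so it has a unique fixed point. The value $V$ of any compatible model satisfies $V\ge\mathcal BV$, and iterating shows that $V$ is at least the fixed point. The minimizers at the fixed point form a compatible family that attains it. The upper bound is symmetric. ∎

**Proof of Theorem 2.** Suppose $\nu$ is supported on $T$ and has marginals $q_i$. Any $q'\in\mathcal F(p)$ satisfies $q'\ge q>0$ on $T$. Therefore
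$$0\le\mathbb E_\nu\log\frac{q'(Z)}{q(Z)}=-\sum_i\mathrm{KL}(q_i\,\|\,q_i'),$$
which forces $q'=q$.

Now suppose no such $\nu$ exists. We find a product distribution $q'$ with $q'(z)>p(z)$ whenever $p(z)>0$. If $T$ is empty, take $q'=q$. Otherwise, strictly separate $(q_1,\dots,q_d)$ from the convex hull of $\{(\delta_{z^1},\dots,\delta_{z^d}):z\in T\}$. After centering, this gives functions $g_i$ with $\mathbb E_{q_i}g_i=0$ and $\sum_ig_i(z^i)>0$ on $T$. Then $q_i'=q_i(1+\tau g_i)$ works for small $\tau>0$. Every product distribution close enough to $q'$ lies in $\mathcal F(p)$, so this set is infinite. ∎

### A.2 The Upper Bound

**Lemma 1.** *Suppose $\mathcal F(p)\ne\emptyset$, and let $q$ be a product distribution with $q\ge e^{-\kappa}p$ for some $\kappa\ge0$. Then some $q'\in\mathcal F(p)$ has $\rho(q,q')\ge e^{-\kappa/2}$.*

*Proof.* Let $q'$ maximize $\rho(q,\cdot)$ over $\mathcal F(p)$, with maximum $\rho^*$. Suppose $\rho^*<e^{-\kappa/2}$. We have $\sqrt{qq'}\ge e^{-\kappa/2}p$. If $\rho^*=0$, then $p=0$, so $q\in\mathcal F(p)$ and $\rho^*=1$, a contradiction.

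Thus $m=\sqrt{qq'}/\rho^*$ is a product distribution, and $m\ge Cp$ for some $C>1$. Hölder's inequality gives
$$\rho^*=\sum_z\big(q^{3/4}q'^{1/4}\big)^{2/3}q'^{1/3}\le\Big(\sum_zq^{3/4}q'^{1/4}\Big)^{2/3}.$$
Hence $\rho(q,m)=\sum_zq^{3/4}q'^{1/4}/\sqrt{\rho^*}\ge\rho^*$. Since $m\in\mathcal F(p)$, equality holds. The numbers $a_i=\rho(q_i,m_i)$ therefore have product $\rho^*\in(0,1)$.

For small $\tau>0$, the product of the marginals $(1-\tau)m_i+\tau q_i$ is at least $(1-\tau)^dm\ge p$. By concavity, its affinity with $q$ is at least $\prod_i((1-\tau)a_i+\tau)>\rho^*$. This contradicts maximality. ∎

**Lemma 2.** *If $\rho(q_{s,x},q'_{s,x})\ge1-h$ for all $s,x$, then the values of any policy under $q$ and $q'$ differ by at most $\sqrt{2hH^3}$.*

*Proof.* We may assume $h\le1$. Summing out one step at a time, starting from the last, shows that the laws of the first $t$ transitions have affinity at least $(1-h)^t\ge1-th$. The means of $Y_t$ thus differ by at most $\sqrt{2th}$. The weights $\gamma^{t-1}/H$, $t\ge1$, form a distribution with mean $H$. Jensen's inequality gives $\sum_t\gamma^{t-1}\sqrt{2th}\le H\sqrt{2Hh}$. ∎

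**Proof of Theorem 3.** The Bernoulli divergence satisfies $\mathrm{KL}(a\,\|\,b)\ge(\sqrt a-\sqrt b)^2$. By Chernoff's bound and a union bound, with probability at least $1-\delta$ we have $|\sqrt{\hat p}-\sqrt p|\le\sqrt{\ell/n}$ at every $(s,x,z)$. We work on this event.

First, $\check p\le p$. Hence $\mathcal F(\check p_{s,x})\supseteq\mathcal F(p_{s,x})\neq\emptyset$, and $\widehat L_\pi\le\underline{V_\pi}$.

Second, $\sqrt p\le\sqrt{\check p}+2\sqrt{\ell/n}$. Set $\eta=(4N\ell/n)^{1/d}$. Since $t\mapsto t^{2/d}$ is subadditive,
$$p^{1/d}\le\check p^{1/d}+\eta N^{-1/d}.$$
Fix $s,x$ and $q\in\mathcal F(\check p_{s,x})$. Let $\tilde q$ be the product distribution with marginals $\tilde q_i=(q_i+\eta/|\mathcal Z_i|)/(1+\eta)$. The geometric mean is superadditive, so
$$(1+\eta)\,\tilde q^{1/d}\ge q^{1/d}+\eta N^{-1/d}\ge p_{s,x}^{1/d}.$$
Thus $\tilde q\ge e^{-d\eta}q$ and $\tilde q\ge e^{-d\eta}p_{s,x}$. The first inequality gives $1-\rho(q,\tilde q)\le d\eta/2$. The second, with Lemma 1, gives $q'\in\mathcal F(p_{s,x})$ with $1-\rho(\tilde q,q')\le d\eta/2$. The triangle inequality for $\sqrt{1-\rho}$ yields $1-\rho(q,q')\le2d\eta$.

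Apply this to the minimizers that define $\widehat L_\pi$. By Theorem 1 and Lemma 2, we obtain a compatible model with value at most $\widehat L_\pi+2\sqrt{d\eta H^3}=\widehat L_\pi+\Delta$. The argument for $\widehat R_\pi$ is symmetric. ∎

### A.3 The Lower Bounds

We use two priors with matching moments, a standard device in functional estimation [8, 14]. We also use the fact that $D$ tosses of a coin with random bias depend only on the first $D$ moments of that bias; see [20]. The self-looping state that supplies the factor $H^3$ follows [2]. Let $B=2^{d+1}e$.

**Lemma 3.** *For every integer $D\ge0$, there are finitely supported distributions $\nu_0$ on $[0,2^{-d}]$ and $\nu_1$ on $[0,1]$ with the same first $D$ moments and $\nu_1(\{1\})\ge B^{-D}$.*

*Proof.* For $D=0$, take $\delta_0$ and $\delta_1$. Otherwise let $w_j=j2^{-d}/D$ for $0\le j\le D$. For every polynomial $f$ of degree at most $D$, Lagrange interpolation gives $f(1)=\sum_jc_jf(w_j)$, where
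$$|c_j|=\prod_{i\ne j}\frac{1-w_i}{|w_j-w_i|}\le\frac{(2^dD)^D}{j!\,(D-j)!}.$$
Hence $\sum_j|c_j|\le(2^{d+1}D)^D/D!\le B^D$. Split $c_j=c_j^+-c_j^-$ into positive and negative parts. The measures $\sum_jc_j^+\delta_{w_j}$ and $\delta_1+\sum_jc_j^-\delta_{w_j}$ share their moments of order $0,\dots,D$. Their common mass lies in $[1,B^D]$. Normalizing them proves the lemma. ∎

**Proof of Theorem 4.** Fix $\xi\in(0,1]$, to be chosen in Step 6, and set
$$k=K-3,\qquad\theta=\frac1{10H}\le\frac1{20},\qquad\eta=\frac{8\theta\xi^2}{d}\le\frac{\xi^2}5.$$

*Step 1: the instances.* Each component has the symbols $\circ,\star,\bot,1,\dots,k$. As rewards, $\bot$ is worth $0$ and $\circ$ is worth $1/2$. The other symbols have distinct values in $(1/2,1]$, with $\star$ worth $1$. The target policy always takes action $1$. Action $0$ has a fixed deterministic outcome.

Let $s_0=(\circ,\dots,\circ)$. In every other state, the behavior policy takes action $1$, which stays put. Such a state is *bad*, with reward $0$, if its first coordinate is $\star$. Otherwise it is *good*, with reward $1$.

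Let $Q(\alpha,\theta_1,\theta_2)$ be the product distribution with
$$q_i(\circ)=(1-\alpha)(1-\theta_i),\qquad q_i(\star)=(1-\alpha)\theta_i,\qquad q_i(j)=\alpha/k\quad(j\in[k]),$$
where $\theta_i=0$ for $i\ge3$. Define
$$q=Q(\eta,\theta,\theta),\qquad q'=Q\Big(\frac\eta2,\ \frac{\theta}{1+\xi},\ \theta(1+\xi)\Big).$$
We name the outcomes $z_\circ=(\circ,\dots,\circ)$, $z_\star=(\star,\star,\circ,\dots,\circ)$, and $z_{ij}=(i,j,\dots,j)$ for $i,j\in[k]$.

For a matrix $W\in[0,1]^{k\times k}$, the model $M_W$ draws the potential outcome of action $1$ at $s_0$ from $q$. Its behavior policy sees this outcome. It takes action $1$ surely on $z_\circ$ and $z_\star$, with probability $W_{ij}$ on $z_{ij}$, and never otherwise. Write $p_W$ for the resulting $p_{s_0,1}$. The propensity is at least $q(z_\circ)\ge1-d\eta-2\theta\ge\gamma$.

*Step 2: a matching identifies the value.* Suppose $W_{\sigma(j)j}=1$ for all $j$, for some permutation $\sigma$. Put mass $(1-\eta)(1-\theta)$ on $z_\circ$, mass $(1-\eta)\theta$ on $z_\star$, and mass $\eta/k$ on each $z_{\sigma(j)j}$. This distribution has the marginals of $q$, so $\mathcal F(p_W)=\{q\}$ by Theorem 2. At every other state, action $1$ has propensity one. Hence both sharp bounds at $s_0$ equal the value $v$ under $q$.

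*Step 3: small entries admit a second model.* Suppose all $W_{ij}\le2^{-d}$. Then $q'(z_{ij})=2^{-d}q(z_{ij})\ge p_W(z_{ij})$. Let
$$G=\Big(\frac{1-\eta/2}{1-\eta}\Big)^d\ge1+\frac{d\eta}2=1+4\theta\xi^2.$$
We have $q'(z_\star)=G\,q(z_\star)$ and
$$\frac{q'(z_\circ)}{q(z_\circ)}=G\Big(1-\frac{\theta\xi^2}{(1+\xi)(1-\theta)^2}\Big)\ge(1+4\theta\xi^2)(1-2\theta\xi^2)\ge1.$$
Thus $q'\in\mathcal F(p_W)$. Drawing $Z\sim q'$ and taking action $1$ with probability $p_W(Z)/q'(Z)$ gives a $d$-factored model with the same observational distribution as $M_W$. Let $v'$ be its value at $s_0$.

*Step 4: the value gap.* Under $q$, let $r$ be the mean reward. Let $a$, $g$ and $b$ be the probabilities of moving to $s_0$, to a good state and to a bad state. Primes denote the same quantities under $q'$. We use four facts.

- We have $r\ge r'$. Indeed, $(1-\eta/2)/(1+\xi)\le1-\eta$, so every reward above $1/2$ loses mass to the reward $1/2$.
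- We have $g\ge g'$. Indeed, $g=\eta+q_2(\circ)\big(1-(1-\eta)^{d-2}\big)$ and $g'=\eta/2+q_2'(\circ)\big(1-(1-\eta/2)^{d-2}\big)$, while $q_2'(\circ)\le q_2(\circ)+\eta/2$.
- We have $b'-b\ge(1-\eta)\theta\xi\ge\frac45\theta\xi$.
- Both $1-a$ and $1-a'$ are at most $2\theta+d\eta\le1/H$. So $1-\gamma a$ and $1-\gamma a'$ are at most $2/H$, and $v\ge r/(1-\gamma a)\ge H/4$.

Subtracting $v'=r'+\gamma(a'v'+g'H)$ from $v=r+\gamma(av+gH)$ gives
$$(1-\gamma a')(v-v')=(r-r')+\gamma(g-g')(H-v)+\gamma(b'-b)v.$$
Every term on the right is nonnegative. Keeping only the last,
$$v-v'\ge\frac H2\cdot\frac12\cdot\frac45\theta\xi\cdot\frac H4=\frac{\xi H}{200}.\tag{7}$$

*Step 5: hiding the matching.* Apply Lemma 3 with $D=\lfloor\log k/(4\log B)\rfloor$, and put $m=D+1$. Let the priors $\Pi_0$ and $\Pi_1$ draw the entries of $W$ independently from $\nu_0$ and $\nu_1$. Step 3 always applies under $\Pi_0$.

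Step 2 applies under $\Pi_1$ with probability at least $0.99$. If $D=0$, all entries equal one. Otherwise $k\ge B^4>10^5$, and each entry equals one with probability at least $k^{-1/4}$. By Hall's theorem, if there is no matching, then $W$ or its transpose has a $t\times(k+1-t)$ submatrix without ones, for some $1\le t\le(k+1)/2$. This has probability at most
$$2\sum_{t\ge1}\big(k^2e^{-k^{3/4}/2}\big)^t<0.01.$$

Only the samples from $s_0$ depend on $W$. Give the learner the potential outcome of action $1$ in each of these samples, together with the chosen action. This determines the actual data. The potential outcomes are i.i.d. from $q$ under either prior.

Condition on these outcomes, and let $n_{ij}$ count the occurrences of $z_{ij}$. Consider an action sequence that respects the forced choices and takes action $1$ on $t_{ij}$ of those occurrences. Its probability given $W$ is
$$\prod_{i,j}W_{ij}^{t_{ij}}(1-W_{ij})^{n_{ij}-t_{ij}}.$$
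If all $n_{ij}\le D$, this has the same expectation under both priors. Write $u=(\eta/k)^d$ and note that $k^2\le B^{8m}$. The total variation distance between the two mixture laws of the data is therefore at most
$$P\big(\max_{i,j} n_{ij}\ge m\big)\le k^2\Big(\frac{enu}m\Big)^m\le\Big(\frac{eB^8nu}{m}\Big)^m.\tag{8}$$

*Step 6: choosing $\xi$.* We have $k\ge K/4$ and $\log K\le\log4+4m\log B\le7dm$. So Eq. (8) is at most $0.01$ whenever
$$n\,(4\eta/K)^d\le\frac{\log K}{700\,e\,d\,B^8}.$$
There is a universal $C_0$ with $700\,e\,d\,B^8\le C_0^d$ for all $d\ge2$. It thus suffices that
$$\eta\le\eta_n:=\frac{K}{4C_0}\Big(\frac{\log K}{n}\Big)^{1/d}.$$
Take $\xi=\min\{1,\sqrt{dH\eta_n}\}$. Then $\eta=0.8\,\xi^2/(dH)\le\eta_n$, and Eq. (7) gives $v-v'\ge2cr_n$ for a universal $c>0$.

*Step 7: conclusion.* Condition $\Pi_1$ on the existence of a matching. The resulting mixture laws $P_0$ and $P_1$ of the data are within total variation distance $0.02$. Under $\Pi_0$ we have $\underline{V_\pi}(s_0)\le v'$. Under $\Pi_1$, both sharp bounds equal $v$.

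For part 1, let $E$ be the event that the estimate is at most $(v+v')/2$. The error is at least $cr_n$ on $E$ under $\Pi_1$, and on $E^c$ under $\Pi_0$. Since $P_1(E)+P_0(E^c)\ge0.98$, some $M_W$ has error probability at least $0.49$.

For part 2, every $W$ drawn from $\Pi_0$ gives two models with the same observational distribution and values $v$ and $v'$. A valid interval contains both values with $P_0$-probability at least $0.8$, and hence with $P_1$-probability at least $0.78$. The same bound holds for some $W$ with a matching. ∎

**Proof of Theorem 5.** Use the states, absorbing dynamics, action $0$ and target policy of Example 1, with $s_0=0$. Let $m=200n^2$. Label $2m$ equally spaced rewards from $0$ to $1$ as $y(j,c)$, for $j\in[m]$ and $c\in\{0,1\}$. In states $0$ and $1$, action $1$ gives reward $y(J,C)$ and next state $S'\in\{0,1\}$, where $J,C,S'$ are independent and uniform. Call this outcome distribution $q$.

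For $\omega\in\{0,1\}^m$, the behavior policy of $M_\omega$ takes action $1$ exactly when $S'=C\oplus\omega_J$. The uniform distribution on these outcomes has the marginals of $q$. By Theorem 2, the value is point identified.

The behavior policy of $M_0$ instead tosses an independent fair coin, so $p_{s,1}=q/2$ for $s\in\{0,1\}$. Then $q_1\otimes(\frac12q_2+\frac12\delta_{\texttt{pit}})\in\mathcal F(p_{s,1})$. Using it in both states gives the value $1/(2-\gamma)\le1$. Replacing `pit` by `goal` gives the value $H-1/(2-\gamma)\ge H-1$. Under $M_0$, a valid interval therefore has length at least $H-2$ with probability at least $0.8$.

Now draw $\omega$ uniformly. The $2n$ samples from states $0$ and $1$ have distinct indices $J$, except with probability at most $2n^2/m=0.01$. Given potential outcomes with distinct indices, the actions are independent fair coins, as in $M_0$. So the mixture of the $M_\omega$ is within total variation distance $0.01$ of $M_0$. For some $\omega$, the length is thus at least $H-2$ with probability at least $0.79$. ∎

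### A.4 Computational Hardness

**Proof of Theorem 6.** We reduce from unweighted Max-Cut, which is NP-hard [6]. Take two disjoint copies of the input graph, so that some maximum cut is balanced. Let the resulting graph have vertex set $[k]$, Laplacian $\Lambda$ and maximum cut size $\mu$. Let $\tau=c_0k^{-5}$ for a small rational constant $c_0>0$.

The states are the pairs $(i,j)\in\{0,\dots,k\}^2$, with $s_0=(0,0)$. The target policy takes action $1$. At every state other than $s_0$, this action has propensity one, stays put, and pays $\frac12+\Lambda_{ij}/(2k)$. Here $\Lambda_{ij}=0$ if $i=0$ or $j=0$. At $s_0$, action $1$ is observed only with reward $0$ and next state in $[k]^2$, with
$$p_{s_0,1}(0,i,i)=\frac{1-\tau^2}{k^2},\qquad p_{s_0,1}(0,i,j)=\frac{(1-\tau)^2}{k^2}\quad(i\ne j).$$
The remaining probability goes to action $0$ with a fixed outcome.

A minimizer may take $q_1=\delta_0$, since this preserves feasibility and cannot raise the value. For $i,j\in[k]$, write $q_2(i)=(1+\tau a_i)/k$ and $q_3(j)=(1+\tau b_j)/k$. Then $\sum_ia_i\le0$ and $\sum_jb_j\le0$, and the domination constraints read
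$$(1+\tau a_i)(1+\tau b_i)\ge1-\tau^2,\qquad(1+\tau a_i)(1+\tau b_j)\ge(1-\tau)^2.$$
If $a\in\{\pm1\}^k$ is a balanced maximum cut and $b=-a$, the constraints hold and $a^\top\Lambda b=-4\mu$.

Now take any feasible $(a,b)$. Some $b_j$ is nonpositive, so every $a_i\ge-2$, and hence $|a_i|\le2k$. Likewise $|b_j|\le2k$. The first constraint then gives $a_i+b_i\ge-5k^2\tau$. Since these sums have a nonpositive total,
$$|a_i+b_i|\le5k^3\tau,\qquad q_2(0)+q_3(0)\le5k^2\tau^2.$$
The second constraint gives $a_i+b_j\ge-2-4k^2\tau$, so $a_j-a_i\le2+9k^3\tau$ for all $i,j$.

The convex function $a^\top\Lambda a=\sum_{\text{edges }ij}(a_i-a_j)^2$ is maximized over a cube at a vertex. Therefore $a^\top\Lambda a\le(2+9k^3\tau)^2\mu$, and
$$a^\top\Lambda b=-a^\top\Lambda a+a^\top\Lambda(a+b)\ge-4\mu-O(k^5\tau).$$

The probability of returning to $s_0$ is $q_2(0)q_3(0)=O(k^4\tau^4)$. Since $\gamma H=1$ and $\Lambda$ annihilates constant vectors, the value at $s_0$ is $\frac12+\tau^2a^\top\Lambda b/(2k^3)+O(k^4\tau^4)$. Minimizing gives
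$$\underline{V_\pi}(s_0)=\frac12-\frac{2\tau^2}{k^3}\big(\mu+O(k^5\tau)\big).$$
For small enough $c_0$, rounding recovers $\mu$. ∎
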